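# Afterimage Lifetimes in First-Order Methods for Linear Programming Are Quantized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Close to a degenerate conic program, ADMM and PDHG stall on an *afterimage* of its solution set. Kang and Yang located these slow regions and bounded their duration from below. We ask which durations are possible. For linear programming the answer is discrete. Along any real-analytic family of solvable linear programs with parameter $\varepsilon$ and bounded solutions, every orbit makes asymptotically no progress while $\varepsilon^{-p}\ll k\ll\varepsilon^{-p-1}$, for each integer $p\ge0$. The worst-case time to reach a small fixed accuracy is therefore $\Theta(\varepsilon^{-p})$ with $p$ an *integer*. No uniqueness or nondegeneracy is assumed. Every integer occurs, whereas one $2\times2$ semidefinite block already gives the exponent $3/2$. We also show, for every cone, that on the time scale $1/\varepsilon$ the iterates play a zero-sum game on the unperturbed optimal faces. For a generic perturbation of a linear program whose solution set is bounded and not a point, the exponent is $1$ if the equilibrium of this game is pure and $2$ if it is mixed.

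## 1 Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone. The data $\theta=(A,b,c)$ define the conic programs
$$
\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle: c-A^*y\in\mathcal K^*\}.
$$
Linear programming (LP) is the case $\mathcal K=\mathbb R^n_+$. First-order methods (FOM) such as ADMM, sGS-ADMM and PDHG solve this pair by iterating an averaged map, $z^{(k+1)}=T_\theta z^{(k)}$, whose fixed points encode the optimal pairs.

**From slow regions to lifetimes.** Kang and Yang [1] study families $\theta_\varepsilon\to\theta_0$ along which the fixed-point set changes abruptly. The old fixed points then survive as an afterimage, where one step covers only a fraction $\rho_\varepsilon\to0$ of the distance to the solution set. They prove that this distance persists for $\Omega(1/\rho_\varepsilon)$ steps [1, Proposition 2.4], and leave the actual dynamics open. Complexity bounds for LP [2–4] estimate the duration from above. Neither kind of bound determines its order. We ask:

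> *At which time scales, measured against the size of the perturbation, can an afterimage fade?*

**Motivating example.** Apply ADMM with unit parameters to
$$
\min\{-\varepsilon x_1:\ \varepsilon x_1+x_2=\varepsilon,\ x\ge0\}.
$$
At $\varepsilon=0$ the whole quadrant $z_1\ge0\ge z_2$ is fixed. For $\varepsilon>0$ only $(1,-1)$ is fixed. On the unit disc around this point, each step rotates by $\arctan\varepsilon$ and contracts by $(1+\varepsilon^2)^{-1/2}$. Thus $\rho_\varepsilon\sim\varepsilon$, but the afterimage lasts $\Theta(\varepsilon^{-2})$ steps.

In higher dimensions an orbit can combine several rotations and drifts, and change its active set repeatedly as it touches the constraints. One might expect these interactions to produce fractional exponents. We prove that they never do.

**Contributions.** All results hold for each of the three methods.

(i) Along an analytic family of LPs, an orbit approaches the solution set only at times comparable to integer powers of $1/\varepsilon$ (Theorem 2.5). The lifetime of the afterimage has an exact integer order (Theorem 2.6).

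(ii) For every cone, the motion on the time scale $1/\varepsilon$ is projected gradient descent–ascent in the marginal value game of Mills and Williams (Theorem 2.8). This game determines the generic lifetime exponent for LP (Theorem 2.9).

(iii) A gallery realizes every integer exponent and every matrix game, and shows that integrality fails for a non-polyhedral cone.

**Organization.** §2 develops the theory, §3 contains the examples, and §4 concludes. Earlier work is discussed in §A.1, and supporting proofs are in §A.2–A.4.

## 2 Afterimage Lifetimes in FOM

### 2.1 Assumptions and notation

**Setup.** We use the maps of [1, Table 1], where ADMM and sGS-ADMM are shown to coincide on the state space $\mathcal H$. Each has the form
$$
T_\theta z=Rz+Qx+r,\qquad x-s=Ez+e,\qquad x\in\mathcal K,\quad s\in\mathcal K^*,\quad\langle x,s\rangle=0. \tag{1}
$$
By Moreau's decomposition, $x=\Pi_{\mathcal K}(Ez+e)$. The coefficients and the metric $\|z\|_\theta^2=\langle z,G_\theta z\rangle$ are as follows.

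- **ADMM and sGS-ADMM.** Let $\sigma>0$, $\tau\in(0,2)$ and $AA^*\succ0$. Put $P=A^\dagger A$ and $P^\perp=I-P$. Then $x-s=z$, and
$$T_\theta z=z-Px+A^\dagger b+\tau P^\perp(s-\sigma c),\qquad G_\theta=P+\tau^{-1}P^\perp .$$
- **PDHG.** Let $\eta_x,\eta_y>0$ with $\eta_x\eta_y\|A\|^2<1$, and write $z=(\xi,y)$. Then $x-s=\xi+\eta_x(A^*y-c)$, and
$$T_\theta z=\bigl(x,\ y+\eta_y(b-A(2x-\xi))\bigr),\qquad G_\theta=\begin{bmatrix}I&\eta_xA^*\\ \eta_xA&(\eta_x/\eta_y)I\end{bmatrix}.$$

**Notation.** A subscript $\varepsilon$ abbreviates $\theta_\varepsilon$. We write $\delta_\varepsilon=T_\varepsilon-I$ for the residual, $V_\varepsilon=\operatorname{Fix}T_\varepsilon$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Norms and distances in $\mathcal H$ are taken in the metric of the current parameter. These metrics are uniformly equivalent.

**Assumption 2.1.** (i) The arc $\theta_\varepsilon$ is real-analytic near $\varepsilon=0$, and the conditions on the method hold at $\theta_0$. (ii) For small $\varepsilon>0$ there are points $z^\star_\varepsilon\in V_\varepsilon$ that converge as $\varepsilon\downarrow0$.

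Under (i), the coefficients in (1) and the metric are analytic in $\varepsilon$, and the conditions on the method hold for small $\varepsilon$ of *both* signs.

For solvable LPs, (ii) is only a normalization. Cramer's rule gives an optimal pair that is meromorphic in $\varepsilon$, and multiplying $(b,c,z^{(0)})$ by a power of $\varepsilon$ rescales the whole orbit. Solutions that escape to infinity are thus covered, with distances measured relative to their size.

**Lemma 2.2 (Energy inequality).** *There is $\beta>0$, depending only on the method, such that all complex vectors with $x-s=Ez$ and $z^+=Rz+Qx$ satisfy*
$$
\|z^+\|^2+\beta\|z^+-z\|^2\le\|z\|^2+2\operatorname{Re}\langle x,s\rangle. \tag{2}
$$

Applied to the difference of two instances of (1), this gives
$$
\|Tz-Tz'\|^2+\beta\|\delta(z)-\delta(z')\|^2+2\langle x,s'\rangle+2\langle x',s\rangle\le\|z-z'\|^2. \tag{3}
$$
In particular, orbits with bounded starting points are uniformly bounded, and
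$$D_\varepsilon(k):=\operatorname{dist}(z^{(k)},V_\varepsilon)$$
is nonincreasing in $k$.

We will compare orbits with sequences that are only approximately complementary. Call $(z_k)$ a *$\gamma$-orbit* if there are $x_k\in\mathcal K$ and $s_k\in\mathcal K^*$ with
$$
x_k-s_k=Ez_k+e,\qquad\langle x_k,s_k\rangle\le\gamma,\qquad\|z_{k+1}-Rz_k-Qx_k-r\|\le\gamma .
$$

**Lemma 2.3 (Shadowing).** *For every $\gamma$-orbit and every $z\in\mathcal H$,*
$$\|T^kz-z_k\|\le\|z-z_0\|+\sqrt{2k\gamma}+k\gamma .$$

Both lemmas are proved in §A.2.

### 2.2 Integer time scales

Throughout this subsection, $\mathcal K=\mathbb R^n_+$ and Assumption 2.1 holds. The main step says that an orbit run for much longer than $\varepsilon^{-p}$ steps comes close to a quasi-periodic motion that is accurate to the *next* order.

**Proposition 2.4 (Gaining one order).** *Fix an integer $p\ge0$ and $\alpha>0$. Let $\varepsilon_j\downarrow0$, let $(z_j^{(k)})_k$ be orbits of $T_{\varepsilon_j}$ with bounded starting points, and let $M_j$ be integers with $M_j\varepsilon_j^p\to\infty$. After passing to a subsequence, there are an integer $\ell\ge0$, a polynomial map $\omega:\mathbb R\to\mathbb R^\ell$, and trigonometric polynomials $Z_\varepsilon:\mathbb T^\ell\to\mathcal H$ of fixed degree, with coefficients analytic at $\varepsilon=0$, such that:*

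*(i) for all small $\varepsilon>0$, the sequence $k\mapsto Z_\varepsilon(k\omega(\varepsilon))$ is an $O(\varepsilon^{p+1})$-orbit of $T_\varepsilon$;*

*(ii) $\|Z_{\varepsilon_j}(0)-z_j^{(k_j)}\|\le10\alpha$ for some $k_j\le M_j$.*

The proof is in §A.3. It first shows that the orbit has boundedly many significant frequencies. However often the active set changes, each frequency is close to an eigenfrequency of a single linear piece, and is therefore a polynomial in $\varepsilon$ up to $o(\varepsilon^p)$. With the frequencies fixed, the amplitudes lie in a polytope with analytic data, where an error $o(\varepsilon^p)$ can be improved to $O(\varepsilon^{p+1})$.

We use the proposition through one consequence. There is $c_0>0$ such that, for all small $\varepsilon>0$ and all $z$,
$$
\operatorname{dist}(T_\varepsilon^kz,V_\varepsilon)\ge\operatorname{dist}(z,V_\varepsilon)-2\|z-Z_\varepsilon(0)\|-2\alpha\qquad(0\le k\le c_0\varepsilon^{-p-1}). \tag{4}
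$$
To see this, note that the $Z_\varepsilon$ are uniformly Lipschitz. By the pigeonhole principle on $\mathbb T^\ell$, some $k'=i\lceil c_0\varepsilon^{-p-1}\rceil$ with $1\le i\le L_1$ satisfies $\|Z_\varepsilon(k'\omega(\varepsilon))-Z_\varepsilon(0)\|\le\alpha$. Here $L_1$ does not depend on $\varepsilon$ or $c_0$. For $c_0$ small, Lemma 2.3 then gives
$$\|T_\varepsilon^{k'}z-z\|\le2\|z-Z_\varepsilon(0)\|+2\alpha .$$
Since the distance to $V_\varepsilon$ is nonincreasing along orbits, (4) follows.

**Theorem 2.5 (No progress between integer powers).** *Fix an integer $p\ge0$, a tolerance $\zeta>0$, and a bounded set of starting points. There is $L$ such that, for all $0<\varepsilon<1/L$, every orbit starting in this set satisfies*
$$
D_\varepsilon\bigl(\lceil L\varepsilon^{-p}\rceil\bigr)-D_\varepsilon\bigl(\lfloor\varepsilon^{-p-1}/L\rfloor\bigr)\le\zeta .
$$

*Proof.* Otherwise there are $\varepsilon_j\downarrow0$, orbits $z_j^{(k)}$, and integers $M_j,M_j'$ with
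$$M_j\varepsilon_j^p\to\infty,\qquad M_j'\varepsilon_j^{p+1}\to0,\qquad D_{\varepsilon_j}(M_j)-D_{\varepsilon_j}(M_j')>\zeta .$$
Apply Proposition 2.4 with $\alpha=\zeta/22$, and then (4) with $z=z_j^{(k_j)}$ and $k=M_j'$. For large $j$,
$$
D_{\varepsilon_j}(M_j')\ge D_{\varepsilon_j}(k_j+M_j')\ge D_{\varepsilon_j}(k_j)-22\alpha\ge D_{\varepsilon_j}(M_j)-\zeta,
$$
a contradiction. ∎

In words, plot the distance to the solution set against $\log k/\log(1/\varepsilon)$. Every limit of these curves is a staircase whose steps occur at integers.

Now fix a radius $r_0>0$, and let $\mathbb B_\varepsilon$ be the closed ball of that radius about $z^\star_\varepsilon$. It is invariant under $T_\varepsilon$. Define the *lifetime* at accuracy $\zeta$ by
$$
N_\varepsilon(\zeta):=\min\{k\ge1:\ u_\varepsilon(k)\le\zeta\},\qquad u_\varepsilon(k):=\max_{z\in\mathbb B_\varepsilon}\operatorname{dist}(T_\varepsilon^kz,V_\varepsilon).
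$$

**Theorem 2.6 (Lifetimes are quantized).** *There are an integer $p\ge0$ and $\zeta_0>0$ such that $N_\varepsilon(\zeta)=\Theta(\varepsilon^{-p})$ for every fixed $\zeta\in(0,\zeta_0]$.*

*Proof.* We use the standard fact that a real semialgebraic function, evaluated along an analytic arc, is either eventually zero or asymptotic to a constant times a power of $\varepsilon$ [5].

Each $\delta_\varepsilon$ is piecewise affine, so on a fixed bounded set it satisfies an error bound $\operatorname{dist}(z,V_\varepsilon)\le C_\varepsilon\|\delta_\varepsilon(z)\|$ [6]. By the fact above, the best $C_\varepsilon$ on a fixed large ball grows at most polynomially in $1/\varepsilon$. Inequality (3) gives $\|\delta_\varepsilon(z^{(k)})\|=O(k^{-1/2})$. Hence
$$a_i:=\limsup_{\varepsilon\downarrow0}u_\varepsilon(\lceil\varepsilon^{-i-1/2}\rceil)$$
vanishes for large integers $i$. Let $p\ge0$ be the least integer with $a_p=0$. Theorem 2.5, with tolerance $\zeta/2$, gives $N_\varepsilon(\zeta)=O(\varepsilon^{-p})$ for every $\zeta>0$. This finishes the case $p=0$.

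Let $p\ge1$ and $a=a_{p-1}>0$. Choose $\varepsilon_j\downarrow0$ and orbits in $\mathbb B_{\varepsilon_j}$ with $D_{\varepsilon_j}(M_j)\to a$, where $M_j=\lceil\varepsilon_j^{-p+1/2}\rceil$. Apply Proposition 2.4 with $p-1$ in place of $p$ and with $\alpha=a/100$.

Both $\|Z_\varepsilon(0)-z^\star_\varepsilon\|$ and $\operatorname{dist}(Z_\varepsilon(0),V_\varepsilon)$ have limits as $\varepsilon\downarrow0$, the second by the fact above. By part (ii) of the proposition, the first limit is at most $r_0+10\alpha$ and the second is at least $a-10\alpha$. So for *every* small $\varepsilon$, some $z\in\mathbb B_\varepsilon$ satisfies
$$\|z-Z_\varepsilon(0)\|\le11\alpha,\qquad\operatorname{dist}(z,V_\varepsilon)\ge a-22\alpha .$$
By (4), $u_\varepsilon(k)\ge a-46\alpha>a/2$ for $k\le c_0\varepsilon^{-p}$. Take $\zeta_0=a/2$. ∎

### 2.3 The limit game

We now identify the exponent for typical perturbations. Let $\mathcal K$ again be any closed convex cone, keep Assumption 2.1, and write
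$$\theta_\varepsilon=(A,b,c)+\varepsilon(\dot A,\dot b,\dot c)+O(\varepsilon^2).$$
The set $V_0$ is an affine copy of the product $X^\star\times Y^\star$ of the primal and dual optimal sets [1, Lemma A.1]. The pair $(x,y)$ corresponds to $w=x-\sigma(c-A^*y)$ for ADMM and to $w=(x,y)$ for PDHG.

Consider the zero-sum game in which $x\in X^\star$ minimizes and $y\in Y^\star$ maximizes
$$
\Gamma(x,y):=\langle\dot c,x\rangle+\langle y,\dot b-\dot Ax\rangle .
$$
Mills [7] and Williams [8] used the value of this game to differentiate the optimal value of an LP. Let $\kappa=\sigma$ for ADMM and $\kappa=\eta_x$ for PDHG, and define the antisymmetric function
$$\Psi(w,w'):=\kappa\,[\Gamma(x,y')-\Gamma(x',y)],\qquad w,w'\in V_0 .$$
A point $w$ is an equilibrium of the game if and only if $\Psi(w,\cdot)\le0$ on $V_0$.

**Lemma 2.7 (First-order field).** *There is an affine map $g$ on $V_0$ such that each $w\in V_0$ has nearby states $w_\varepsilon=w+O(\varepsilon)$ with*
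$$\delta_\varepsilon(w_\varepsilon)=\varepsilon g(w)+O(\varepsilon^2),\qquad\langle g(w),w'-w\rangle_0=\Psi(w,w')\quad(w'\in V_0).$$

The computation is in §A.4.

**Theorem 2.8 (Limit dynamics).** *Let $z_\varepsilon\to z$ and $w_0=\lim_kT_0^kz$. Then $T_\varepsilon^{\lfloor t/\varepsilon\rfloor}z_\varepsilon\to w(t)$, locally uniformly in $t>0$. Here $w$ is the unique Lipschitz curve in $V_0$ with $w(0)=w_0$ and*
$$
\langle\dot w,w'-w\rangle_0\ge\Psi(w,w')\quad\text{for almost all }t\text{ and all }w'\in V_0. \tag{5}
$$
*That is, $w$ is projected gradient descent–ascent for $\kappa\Gamma$ in the metric $G_0$.*

*Proof.* By antisymmetry of $\Psi$, the distance between two solutions of (5) is nonincreasing. This gives uniqueness.

First start the orbit at the state $(w_0)_\varepsilon$ of Lemma 2.7. Residual norms do not increase, so every step is $O(\varepsilon)$. By Arzelà–Ascoli, the rescaled orbits have subsequential Lipschitz limits $w$, and these lie in $V_0$ by continuity.

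Fix $w'\in V_0$. Nonexpansiveness gives $\langle\delta_\varepsilon(z)-\delta_\varepsilon(w'_\varepsilon),z-w'_\varepsilon\rangle_\varepsilon\le0$. Therefore
$$
\|z^{(k+1)}-w'_\varepsilon\|^2-\|z^{(k)}-w'_\varepsilon\|^2\le2\varepsilon\langle g(w'),z^{(k)}-w'\rangle_0+O(\varepsilon^2).
$$
Sum over a time interval and pass to the limit. Wherever $w$ is differentiable, we obtain
$$
\tfrac12\tfrac{d}{dt}\|w-w'\|^2\le\Psi(w',w), \tag{6}
$$
which is (5). Uniqueness now gives convergence of the whole family.

For a general start and any $\alpha>0$, there is a fixed $k_0$ such that $T_\varepsilon^{k_0}z_\varepsilon$ is within $\alpha$ of $(w_0)_\varepsilon$ for small $\varepsilon$. The two orbits remain that close. ∎

**Theorem 2.9 (Pure and mixed afterimages).** *Suppose $V_0$ is bounded and is not a point.*

*(i) If the game has a unique equilibrium $w^\star$, then for small fixed $\zeta$ the lifetime $N_\varepsilon(\zeta)$ is $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$.*

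*(ii) Let $\mathcal K=\mathbb R^n_+$. For every $\dot A$ and almost every $(\dot b,\dot c)$, the equilibrium is unique and, for small fixed $\zeta$,*
$$
N_\varepsilon(\zeta)=\begin{cases}\Theta(\varepsilon^{-1})&\text{if }w^\star\text{ is a vertex of }V_0\ \text{(pure)},\\ \Theta(\varepsilon^{-2})&\text{otherwise (mixed)}.\end{cases}
$$

For LP, a nonempty bounded $V_0$ makes all nearby problems solvable with bounded solutions [9]. Assumption 2.1(ii) then holds in every direction. The alternative in (ii) does not depend on the method or its step sizes.

*Proof.* (i) Suppose $z_j\to z$ and $\delta_{\varepsilon_j}(z_j)=o(\varepsilon_j)$. By Theorem 2.8 the curve starting at $z$ is constant, so $z=w^\star$. This has two consequences. The convex sets $V_\varepsilon$ shrink to $w^\star$. Also, $\|\delta_\varepsilon\|\ge c_\zeta\varepsilon$ at all points of $\mathbb B_\varepsilon$ whose distance from $V_\varepsilon$ is at least $\zeta$, for some $c_\zeta>0$.

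By (3), $\beta\sum_k\|\delta_\varepsilon(z^{(k)})\|^2\le r_0^2$, which gives the upper bound. For the lower bound, take $w\in V_0$ with $0<\|w-w^\star\|<r_0$. The orbit of $w_\varepsilon$ has steps of size $O(\varepsilon)$.

(ii) Translate the polytope $V_0$ so that it contains $0$, and work in its linear span. The projection of $g$ onto this span is $w\mapsto\Omega w+g_0$. The operator $\Omega$ is skew and depends only on $\dot A$, and $(\dot b,\dot c)\mapsto g_0$ is affine and onto. Equilibria exist by the minimax theorem. They are the points $w$ at which $\Omega w+g_0$ is normal to $V_0$.

For a face $F$ with normal cone $\mathcal N_F$, consider the map $(w,v)\mapsto v-\Omega w$ on $F\times\mathcal N_F$. Its domain and target have equal dimension. It is nonsingular exactly when the compression $\Omega_F$ of $\Omega$ to the direction space of $F$ is invertible. The images of the singular maps, and of all relative boundaries, are null sets. So for almost every $g_0$ there are a face $F$ and an equilibrium $w^\star$ with
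$$
w^\star\in\operatorname{ri}F,\qquad v^\star:=\Omega w^\star+g_0\in\operatorname{ri}\mathcal N_F,\qquad\Omega_F\text{ invertible}.
$$
Any equilibrium $w$ satisfies $\langle v^\star,w-w^\star\rangle_0=\Psi(w^\star,w)\ge0$, so it lies in $F$. The midpoint of $w$ and $w^\star$ is then an equilibrium in $\operatorname{ri}F$. This gives $\Omega_F(w-w^\star)=0$, so $w=w^\star$.

If $F$ is a vertex, (6) gives $\frac12\frac d{dt}\|w-w^\star\|^2\le-c_1\|w-w^\star\|$ for some $c_1>0$. All curves reach $w^\star$ by a common finite time, and Theorem 2.8 yields $N_\varepsilon(\zeta)=O(\varepsilon^{-1})$.

Otherwise, take a small $u\ne0$ parallel to $F$. The curve $w^\star+e^{t\Omega_F}u$ solves (5), because $w^\star$ and $v^\star$ are relatively interior. It keeps distance $\|u\|$ from $w^\star$, so $\varepsilon N_\varepsilon(\zeta)\to\infty$ for $\zeta<\|u\|$. Theorem 2.6 and part (i) leave only the exponent $2$. ∎

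## 3 Lifetime Example Gallery

In each example the data are affine in $\varepsilon$. Explicit formulas refer to ADMM with $\sigma=\tau=1$.

**Example 3.1 (Every integer).** Take zero cost, $x\in\mathbb R^p_+$, and the constraints $x_1=\varepsilon$ and $x_{i+1}=\varepsilon x_i$ for $i<p$. Then
$$T_\varepsilon z=\min(z,0)+(\varepsilon,\dots,\varepsilon^p).$$
From $z^{(0)}=-\mathbf 1$ we get
$$D_\varepsilon(k)^2=\sum_{i=1}^p\bigl(1-(k-1)\varepsilon^i\bigr)_+^2 .$$
The limiting staircase has a step at each of $1,\dots,p$, and the lifetime is $\Theta(\varepsilon^{-p})$. A constant family has exponent $0$.

**Example 3.2 (Every matrix game).** For $W\in\mathbb R^{q\times q}$, consider
$$
\min\{v:\ \mathbf 1^\top x=1,\ \ v\mathbf 1-u-\varepsilon W^\top x=\mathbf 1,\ \ (x,u,v)\ge0\}.
$$
At $\varepsilon=0$ both optimal sets are simplices, and $\Gamma(x,y)=x^\top Wy$. Changing $(\dot b,\dot c)$ amounts to adding constants to the rows and columns of $W$. By Fubini's theorem, Theorem 2.9(ii) therefore applies to almost every $W$.

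A matrix with independent standard Gaussian entries has a pure equilibrium with probability $(q!)^2/(2q-1)!$ [10]. So the lifetime is $\Theta(\varepsilon^{-2})$ except with probability exponentially small in $q$.

**Example 3.3 (A fractional lifetime).** On the cone $\mathbb S^2_+\times\mathbb R_+$, consider
$$\min\{-2\varepsilon X_{12}:\ X_{22}=\varepsilon,\ X_{11}+t=1\}.$$
The unique primal solution and dual slack are
$$
x^\star=\left(\begin{bmatrix}1&\varepsilon^{1/2}\\\varepsilon^{1/2}&\varepsilon\end{bmatrix},0\right),\qquad s^\star=\left(\begin{bmatrix}\varepsilon^{3/2}&-\varepsilon\\-\varepsilon&\varepsilon^{1/2}\end{bmatrix},\varepsilon^{3/2}\right).
$$
Assumption 2.1 holds. We claim that the lifetime is $\Theta(\varepsilon^{-3/2})$.

For the lower bound, let $x$ lie on the segment from $x^\star$ to the feasible point $(\operatorname{diag}(0,\varepsilon),1)$. The constant sequence $x-s^\star$ is a $2\varepsilon^{3/2}$-orbit. Choose $x$ at a fixed small distance from $x^\star$ and apply Lemma 2.3.

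For the upper bound, fix $a\in(0,1)$. Suppose a step from $z=(X,t)-(S,u)$, written in its Moreau decomposition, lowers $\|z-z^\star_\varepsilon\|^2$ by at most $a\varepsilon^{3/2}$. By (3), the primal and dual linear constraints hold up to $O(\varepsilon^{3/4})$, and
$$t\le a/2,\qquad S_{11}+2\varepsilon^{1/2}S_{12}+\varepsilon S_{22}\le\varepsilon^{3/2}.$$
The dual constraints give $S_{12}=O(\varepsilon^{3/4})$ and $u=S_{11}+o(1)$. Hence $S_{11}+\varepsilon S_{22}=O(\varepsilon^{5/4})$, and $(S,u)=o(1)$. The primal constraints and $X\succeq0$ give $X=\operatorname{diag}(1-t,0)+o(1)$. Thus $\|z-z^\star_\varepsilon\|\le a+o(1)$. Outside distance $2a$, every step therefore gains more than $a\varepsilon^{3/2}$, which proves the claim.

## 4 Conclusion

Along analytic families of LPs, afterimages fade only at integer powers of the inverse perturbation. When the optimal faces are bounded and the direction is generic, a zero-sum game on those faces decides between the first two powers.

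The results have two limitations. They concern progress at a fixed distance scale with fixed step sizes. Their constants also come from compactness and are not explicit. It would be useful to find a finite procedure that computes the exponent in nongeneric directions, and to determine which exponents occur generically for semidefinite programs.

## References

[1] S. Kang, H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449.

[2] H. Lu, J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.

[3] M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

[4] On finite identification in PDHG for linear programming. arXiv:2612.41255.

[5] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

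[6] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study* 14, 1981.

[7] H. D. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, 1956.

[8] A. C. Williams. Marginal values in linear programming. *J. SIAM* 11, 1963.

[9] S. M. Robinson. A characterization of stability in linear programming. *Oper. Res.* 25, 1977.

[10] A. J. Goldman. The probability of a saddlepoint. *Amer. Math. Monthly* 64, 1957.

[11] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM J. Optim.* 23, 2013.

[12] T. Liu, H. Lu. A new crossover algorithm for LP inspired by the spiral dynamic of PDHG. Preprint, 2024.

[13] Y. Koubaa, J. Mareček. First passage time in geometric resetting of first-order methods in linear programming. arXiv:2611.41028.

[14] S. Kang, H. Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103.

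[15] M. Coderch, A. Willsky, S. Sastry, D. Castañon. Hierarchical aggregation of linear systems with multiple time scales. *IEEE Trans. Automat. Control* 28, 1983.

[16] C. Dafermos, M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.* 13, 1973.

[17] H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.

[18] R. Burachik, A. Iusem, B. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.* 5, 1997.

[19] V. Mehrmann, F. Poloni. Doubling algorithms with permuted Lagrangian graph bases. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[20] T. Kato. *Perturbation Theory for Linear Operators*, Chapter II. Springer, 1966.

[21] R. Jeroslow. Asymptotic linear programming. *Oper. Res.* 21, 1973.

## A Appendix

### A.1 Related Work

**Plateaus of FOM.** The setting and the notion of an afterimage come from [1]. Lu and Yang [2] bound the identification stage of PDHG quadratically in an inverse nondegeneracy measure. The analysis in [3] extends to other methods, and [4] obtains a logarithmic dependence at the price of global rate constants. Drift and spiral phases within one active set are described in [11, 12], and [13] studies explicit plateau instances. A second-order limit dynamics for ADMM on a fixed semidefinite program is derived in [14]. To our knowledge, none of these works restricts the possible time scales of a general family of LPs or connects the iterates with the game of [7, 8].

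**Multiple time scales.** Hierarchies of integer time scales are classical for suitable analytic families of *linear* systems [15]. Theorem 2.5 is a counterpart for systems that switch through complementarity. Almost periodicity on the limit sets of contraction semigroups goes back to [16]. The proof of Theorem 2.8 follows the usual approximation scheme for monotone evolutions [17].

**Borrowed tools.** The $\gamma$-orbits use the enlargement of a normal cone [18]. Lemma A.1 is inspired by Foster's reactance theorem for electrical networks, and uses a maximal-determinant choice of coordinates as in [19]. Lemma A.2 adapts the proof of Rellich's theorem on analytic eigenvalues [20]. Lemma A.3 rests on the stabilization of bases in asymptotic LP [21]. Steps 2 and 4 in §A.3 are finite versions of Bogolyubov's almost-period argument and of Bochner–Fejér summation.

### A.2 Additional material for §2.1

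*Proof of Lemma 2.2.* Put $\Delta z=z^+-z$.

For ADMM, $z=x-s$ and $\Delta z=-Px+\tau P^\perp s$, so $G_\theta\Delta z=-Px+P^\perp s$. With Euclidean norms on the right,
$$
\|z^+\|^2-\|z\|^2=2\operatorname{Re}\langle x,s\rangle-\|Px\|_2^2-(2-\tau)\|P^\perp s\|_2^2,
$$
$$
\|\Delta z\|^2=\|Px\|_2^2+\tau\|P^\perp s\|_2^2 .
$$
Take $\beta=\min\{1,(2-\tau)/\tau\}$.

For PDHG, $z^+=(x,y^+)$ and $G_\theta\Delta z=(s+\eta_xA^*y^+,\,-\eta_xAx)$. Hence
$$\|z^+\|^2-\|z\|^2+\|\Delta z\|^2=2\operatorname{Re}\langle G_\theta\Delta z,z^+\rangle=2\operatorname{Re}\langle x,s\rangle .$$
Take $\beta=1$. ∎

*Proof of Lemma 2.3.* Let $(x,s)$ be the pair that (1) attaches to $T^kz$. Then $\langle x-x_k,s-s_k\rangle\le\langle x_k,s_k\rangle\le\gamma$. By (2), the errors $d_k=\|T^kz-z_k\|$ satisfy
$$d_{k+1}\le\sqrt{d_k^2+2\gamma}+\gamma .$$
The claim follows by induction, using $\sqrt{(a+b)^2+2\gamma}\le a+\sqrt{b^2+2\gamma}$ for $a,b\ge0$. ∎

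### A.3 Additional material for §2.2

For $B\subseteq\{1,\dots,n\}$, let $\Pi_B$ be the coordinate projection and put $T_B=R+Q\Pi_BE$. These matrices are the linear pieces of (1). Let $\Sigma$ be the union of their spectra.

The vectors $x=\Pi_BEz$ and $s=x-Ez$ have disjoint supports. So (2) shows that $\|T_B\|\le1$ and
$$|\lambda|^2+\beta|\lambda-1|^2\le1\qquad(\lambda\in\Sigma). \tag{7}$$

**Lemma A.1 (Spectral localization).** *Let $|\lambda|=1$ and $\Delta=\operatorname{dist}(\lambda,\Sigma)$. If complex vectors satisfy $x-s=Ez$ and $\lambda z=Rz+Qx+f$, then*
$$
\Delta\|z\|\le C\|f\|+C\Bigl(\Delta\sum_i|x_i||s_i|\Bigr)^{1/2},
$$
*where $C$ depends only on $n$ and $d=\dim\mathcal H$.*

*Proof.* Assume $\Delta>0$, and fix weights $a_i>0$. Given $B$, define inputs $u$ and outputs $v$ by
$$
(u_i,v_i)=\begin{cases}(s_i/a_i,\ a_ix_i)&i\in B,\\(a_ix_i,\ s_i/a_i)&i\notin B.\end{cases}
$$
Prescribe $f$ and $u$. Together with $\mu z=Rz+Qx+f$ and $x-s=Ez$, this is a square linear system in $(z,x,s)$. Eliminating $x$ and $s$ shows that its determinant $\chi_B(\mu)$ is a nonzero constant times $\det(\mu-T_B)$. For $\mu\notin\Sigma$ its solution has the form
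$$
z=(\mu-T_B)^{-1}f+H(\mu)u,
$$
where $H(\mu)$ is $(\mu-T_B)^{-1}$ times a constant matrix. When $f=0$, write $v=Y(\mu)u$.

Exchanging inputs and outputs on an index set $I$ produces the system for the symmetric difference $B\triangle I$. Multiplying its matrix by the inverse of the matrix for $B$ gives
$$\det Y_{II}(\mu)=\chi_{B\triangle I}(\mu)/\chi_B(\mu).$$
Choose $B$ to maximize $|\chi_B(\lambda)|$. On the disc $|\mu-\lambda|\le\Delta/2$, each $|\chi_{B'}(\mu)|$ is within a factor $2^d$ of $|\chi_{B'}(\lambda)|$. So all principal minors of $Y(\mu)$ have modulus at most $4^d$ there.

Now let $\mu=(1+t)\lambda$ with $\Delta/4\le t\le\Delta/2$. For $f=0$, inequality (2) gives
$$
\tfrac\Delta2\|H(\mu)u\|^2\le2\operatorname{Re}\langle u,Y(\mu)u\rangle .
$$
Thus $Y+Y^*\succeq0$, and the bound on the diagonal bounds $|Y_{ij}+\overline{Y_{ji}}|$. The principal minors of orders one and two bound $|Y_{ij}Y_{ji}|$. Together these bound every entry of $Y$. On this segment we therefore have
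$$\|H(\mu)\|\le C\Delta^{-1/2},\qquad\|(\mu-T_B)^{-1}\|\le4/\Delta .$$

After multiplication by $\det(\mu-T_B)$, both matrices are polynomials in $t$ of degree less than $d$. Lagrange interpolation at $d$ equally spaced points of the segment extends both bounds to $t=0$, with larger constants. Hence
$$\Delta\|z\|\le C\|f\|+C\Delta^{1/2}\|u\|_2,$$
with $C$ independent of the weights. Finally, $\|u\|_2^2\le\sum_i(a_i^2|x_i|^2+|s_i|^2/a_i^2)$, and the infimum of this sum over the weights is $2\sum_i|x_i||s_i|$. ∎

**Lemma A.2 (Frequencies are polynomial).** *Let $p\ge0$ be an integer, $\varepsilon_j\downarrow0$, and $\omega_j\in(-\pi,\pi]$. Suppose $\operatorname{dist}(e^{\mathrm i\omega_j},\Sigma_{\varepsilon_j})=o(\varepsilon_j^p)$. Then, along a subsequence, $\omega_j=\omega(\varepsilon_j)+o(\varepsilon_j^p)$ for a real polynomial $\omega$ of degree at most $p$ with $\omega(0)=0$.*

*Proof.* Along a subsequence, the nearest eigenvalue lies on one convergent Puiseux branch $\lambda(t)$ of one matrix $T_B$, where $\varepsilon=t^q$. We have $|\lambda(0)|=1$, so $\lambda(0)=1$ by (7). Write
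$$\log\lambda(t)=\sum_{l\ge1}c_lt^l .$$
Its real part is $o(t^{pq})$ along the sequence. Hence $c_l$ is purely imaginary for $l\le pq$.

Suppose some $l\le pq$ has $c_l\ne0$ and $q\nmid l$, and take the least such $l$. For small $t>0$, the two numbers $\lambda(te^{\pm\mathrm i\pi/q})$ are eigenvalues of $T_B$ at the real parameter $-t^q$. In their logarithms, all terms before the $l$-th remain purely imaginary. The $l$-th term has real part
$$\mp\operatorname{Im}(c_l)\sin(\pi l/q)\,t^l\ne0 .$$
One of these eigenvalues therefore has modulus greater than $1$, contradicting (7).

So $\log\lambda=\mathrm i\,\omega(\varepsilon)+o(\varepsilon^p)$ for a polynomial $\omega$ as stated. ∎

**Lemma A.3 (Analytic rounding).** *Let $\mathcal P_\varepsilon$ be uniformly bounded polytopes defined by finitely many linear inequalities with coefficients analytic at $\varepsilon=0$. Let $v_j\in\mathcal P_{\varepsilon_j}$ with $\varepsilon_j\downarrow0$. Then there is an analytic curve with $v(\varepsilon)\in\mathcal P_\varepsilon$ for small $\varepsilon>0$ such that, along a subsequence,*
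$$v(\varepsilon_j)-v_j\to0,\qquad\psi(v(\varepsilon_j))\le2\psi(v_j)$$
*for every linear functional $\psi$ that is nonnegative on $\mathcal P_{\varepsilon_j}$.*

*Proof.* By Cramer's rule, all basic solutions and their slacks are meromorphic in $\varepsilon$. Their signs are therefore constant for small $\varepsilon>0$. So $\mathcal P_\varepsilon$ is the convex hull of a fixed finite list of meromorphic curves $v^i(\varepsilon)$. These curves are bounded, hence analytic at $0$.

Write $v_j=\sum_it_j^iv^i(\varepsilon_j)$ as a convex combination, and pass to a subsequence with $t_j^i\to t^i$. Then $t^i\le2t_j^i$ for all $i$ and all large $j$. Take $v(\varepsilon)=\sum_it^iv^i(\varepsilon)$. ∎

*Proof of Proposition 2.4.* We often suppress the index $j$. Constants may depend on $\alpha$ but not on $j$.

**Step 1: closing the orbit.** Partition a bounded set containing all the orbits into $L_0$ cells of diameter at most $\alpha$. Among the $L_0+1$ iterates at times $i\lfloor M_j/L_0\rfloor$, $0\le i\le L_0$, two share a cell. Call their times $k_j$ and $k_j+M$. Then $k_j\le M_j$ and $1/M=o(\varepsilon_j^p)$.

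For $0\le k<M$, put $z_k=z^{(k_j+k)}$ and let $(x_k,s_k)$ be its pair in (1). Regard these as functions on $\mathbb Z/M\mathbb Z$, and write $\mathbb E$ for the mean over this group. The relation $z_{k+1}=Tz_k$ fails at only one index, and there by at most $\alpha$. Nonexpansiveness gives
$$
\|z_{a+k}-z_{b+k}\|\le\|z_a-z_b\|+2\alpha\qquad\text{for all }a,b,k. \tag{8}
$$
Apply (3) to the true orbit and its shift by $i$ steps. Telescoping bounds
$$\sum_{0\le k<M-i}\bigl(\langle x_k,s_{k+i}\rangle+\langle x_{k+i},s_k\rangle\bigr)$$
by a constant. Summing over $1\le i<M$ and dividing by $M^2$ gives
$$
\langle\mathbb Ex,\mathbb Es\rangle=O(1/M). \tag{9}
$$

**Step 2: boundedly many frequencies.** Some cell contains $z_a$ for all $a$ in a set $I$ with $|I|\ge M/L_0$. By (8), the average of $z_{k+a-b}$ over $a,b\in I$ is within $3\alpha$ of $z_k$.

For the $M$ frequencies $\vartheta\in(-\pi,\pi]$ of the group, put $\hat z(\vartheta)=\mathbb E_k[z_ke^{-\mathrm ik\vartheta}]$. The average just formed has Fourier coefficients $m(\vartheta)\hat z(\vartheta)$, where
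$$
m(\vartheta)=\Bigl|\frac1{|I|}\sum_{a\in I}e^{\mathrm ia\vartheta}\Bigr|^2,\qquad\sum_\vartheta m(\vartheta)=\frac M{|I|}\le L_0 .
$$
Let $\omega_j=(\vartheta_1,\dots,\vartheta_\ell)$ list the frequencies with $\|\hat z(\vartheta)\|\ge\alpha/L_0$. Parseval's identity bounds $\ell$, so we may take it constant. The other frequencies contribute at most $\alpha$ in total. Hence
$$
\|z_k-\tilde Z(k\omega_j)\|\le4\alpha,\qquad\tilde Z(\varphi):=\sum_{l=1}^{\ell}m(\vartheta_l)\hat z(\vartheta_l)e^{\mathrm i\varphi_l}, \tag{10}
$$
and $\tilde Z$ is Lipschitz uniformly in $j$.

**Step 3: locating the frequencies.** At a nonzero listed frequency $\vartheta$, the Fourier transform of (1) reads
$$
\hat x-\hat s=E\hat z,\qquad e^{\mathrm i\vartheta}\hat z=R\hat z+Q\hat x+O(1/M).
$$
Since $x_k,s_k\ge0$, we have $|\hat x_i|\le(\mathbb Ex)_i$ and $|\hat s_i|\le(\mathbb Es)_i$. By (9) and Lemma A.1, the distance $\Delta$ from $e^{\mathrm i\vartheta}$ to $\Sigma_{\varepsilon_j}$ satisfies $\Delta=O(1/M+\sqrt{\Delta/M})$. Thus $\Delta=O(1/M)=o(\varepsilon_j^p)$. Lemma A.2 now gives, along a subsequence,
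$$
\omega_j=\omega(\varepsilon_j)+o(\varepsilon_j^p), \tag{11}
$$
where $\omega$ is a vector of real polynomials of degree at most $p$ with $\omega(0)=0$.

**Step 4: lifting to the torus.** For an integer $J$, let $\Phi(\varphi)=\prod_l(2+\cos\varphi_l)^J$. Define
$$
(Z,X,S,h)(\varphi):=\frac{\mathbb E_k\bigl[\Phi(\varphi-k\omega_j)\,(z_k,x_k,s_k,1)\bigr]}{\mathbb E_k\,\Phi(k\omega_j)} .
$$
Every neighborhood of $0$ in $\mathbb T^\ell$ contains $k\omega_j$ for a proportion of indices $k$ that is bounded below uniformly in $j$. To see this, partition the torus into small cubes and take differences within the most visited one. Since $\Phi$ has its unique maximum at $0$, the weights $\Phi(k\omega_j)$ concentrate near $0$ as $J\to\infty$, uniformly in $j$. By (10), we can therefore fix $J$ so that
$$\|Z(0)-z_0\|\le9\alpha. \tag{12}$$

The coordinates of $(Z,X,S,h)$ are now uniformly bounded elements of the finite-dimensional space $\mathcal T$ of real trigonometric polynomials of degree at most $J$ in each variable. They have three properties.

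(a) *Each $X_i$ and $S_i$ lies in a fixed polyhedral cone $\mathcal C\subset\mathcal T$ of nonnegative functions.* The translates of $\Phi$ form a compact subset of the open set of strictly positive elements of $\mathcal T$. Cover them by finitely many simplices inside that open set, and let the vertices generate $\mathcal C$.

(b) *We have $h(0)=1$, and $h$ contains only modes $e^{\mathrm i\nu\cdot\varphi}$ for which the polynomial $\nu\cdot\omega(\varepsilon)$ vanishes identically.* A mode occurs only if $\nu\cdot\omega_j\in2\pi\mathbb Z$. There are finitely many modes and $\omega_j\to0$, so for large $j$ this means $\nu\cdot\omega_j=0$. By (11), that is impossible for large $j$ if $\nu\cdot\omega$ is a nonzero polynomial of degree at most $p$.

(c) *We have $X-S=EZ+he$, and all real coefficients of*
$$Z(\cdot+\omega(\varepsilon))-RZ-QX-hr$$
*lie in $[-\gamma,\gamma]$, where $\varepsilon=\varepsilon_j$ and $\gamma=o(\varepsilon_j^p)$.* With $\omega_j$ in place of $\omega(\varepsilon_j)$, this expression is a weighted mean of $z_{k+1}-Tz_k$, so it is $O(1/M)$. Then use (11).

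In addition, (9) shows that the means over the torus satisfy $\langle\int X,\int S\rangle=o(\varepsilon_j^p)$.

**Step 5: gaining the order.** Regard $(Z,X,S,h,\gamma)$ as unknowns. Impose the constraints in (a)–(c) at a general parameter $\varepsilon$, together with a fixed large bound on all coefficients. This defines polytopes $\mathcal P_\varepsilon$ with analytic data, and Step 4 supplies a point of each $\mathcal P_{\varepsilon_j}$.

Apply Lemma A.3 with the nonnegative functionals $\gamma$, $\int X_i$ and $\int S_i$. We obtain an analytic curve $(Z_\varepsilon,X_\varepsilon,S_\varepsilon,h_\varepsilon,\gamma_\varepsilon)\in\mathcal P_\varepsilon$ for which
$$\gamma_\varepsilon\qquad\text{and}\qquad\Bigl\langle\int X_\varepsilon,\int S_\varepsilon\Bigr\rangle$$
are $o(\varepsilon_j^p)$ along the sequence. Both functions are analytic, so both are $O(\varepsilon^{p+1})$.

A nonnegative element of $\mathcal T$ is bounded by a constant times its mean. Hence $\langle X_\varepsilon(\varphi),S_\varepsilon(\varphi)\rangle=O(\varepsilon^{p+1})$ uniformly in $\varphi$. By (b), $h_\varepsilon(k\omega(\varepsilon))=1$ for every $k$. Evaluating (a) and (c) at $\varphi=k\omega(\varepsilon)$ proves part (i). Part (ii) follows from (12), because $Z_{\varepsilon_j}(0)-Z(0)\to0$. ∎

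### A.4 Additional material for §2.3

*Proof of Lemma 2.7.* Write $\Gamma_x=\dot c-\dot A^*y$ and $\Gamma_y=\dot b-\dot Ax$. Then
$$\Psi(w,w')=\kappa\bigl[\langle\Gamma_y,y'-y\rangle-\langle\Gamma_x,x'-x\rangle\bigr],\qquad A(x'-x)=0 .$$

For ADMM, take $w_\varepsilon=w$. Its pair in (1) is $(x,\sigma(c-A^*y))$. Using $P_\varepsilon^\perp A_\varepsilon^*=0$, we find
$$g(w)=A^\dagger\Gamma_y-\tau\sigma P^\perp\Gamma_x,\qquad G_0g(w)=A^\dagger\Gamma_y-\sigma P^\perp\Gamma_x .$$
Pairing with $w'-w=(x'-x)+\sigma A^*(y'-y)$ gives $\Psi(w,w')$.

For PDHG, take
$$w_\varepsilon=\bigl(x+\eta_x[(c_\varepsilon-A_\varepsilon^*y)-(c-A^*y)],\ y\bigr).$$
The projection in (1) returns exactly $x$. Therefore $g(w)=(-\eta_x\Gamma_x,\ g_y)$ with $g_y=\eta_y(\Gamma_y+\eta_xA\Gamma_x)$, and
$$G_0g(w)=\eta_x\,(-\Gamma_x+A^*g_y,\ \Gamma_y).$$
Pairing with $(x'-x,\,y'-y)$ again gives $\Psi(w,w')$. ∎
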